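\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Consistency of parallel replica dynamics:\\
a short proof for trajectory fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Aristoff's consistency theorems for Parallel
Replica Dynamics. The theorems concern fragments of a Markov process
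with deterministic lengths of infinite sum. Each fragment starts from a
quasistationary distribution, given that no earlier one has escaped, and
is independent of the earlier ones, given its starting point. If escape
is almost sure, such fragments reproduce the joint law of the escape
time and escape point, and the mean of time integrals up to escape. We
obtain both conclusions, in discrete and continuous time at once, by
comparing the fragments with the pieces of a single serial trajectory.
The escape law is never computed.
\end{abstract}

\section{Introduction}

Stochastic models of molecules and of chemical reactions often spend
most of their time trapped in a few regions of state space, so that a
direct simulation sees very few transitions. Voter's Parallel Replica
Dynamics (ParRep)~\cite{Voter} divides the wait for a transition among
many processors. Each one simulates the process inside the trap, and
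their simulated times are added until an escape occurs.

Aristoff~\cite{A19} showed that this procedure is exact in a very
general setting. There the processors deliver trajectory fragments,
which may depend on one another but must start in local equilibrium, in
the sense of Assumption~\ref{ass} below. His main results are that the
escape event then has the correct law \cite[Theorem~5.2]{A19} and that
time integrals have the correct mean \cite[Theorem~5.3]{A19}.

Our purpose is to prove these two results more simply, with no loss of
generality. The idea is that a serial trajectory, cut at deterministic
times, can itself be fed to the algorithm, and for this input the output
is correct path by path. A two-line calculation then shows that the
expectations of interest are the same for every valid input. The proof
needs only the Markov property at deterministic times and the definition
of a quasistationary distribution. We also treat the synchronous and
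asynchronous orderings of~\cite{A19} by one argument, assuming, as is
done there, that the ordering is independent of the simulated paths.

Sections~\ref{sec:notation} and~\ref{sec:meta} contain notation and the
definition of local equilibrium. Section~\ref{sec:parrep} compares our
argument with earlier ones. The theorems are stated in
Section~\ref{sec:frag} and applied to orderings of fragments in
Section~\ref{sec:order}. The proofs are collected in
Section~\ref{sec:proofs}.

\section{Notation}\label{sec:notation}

We fix a time homogeneous Markov process on a standard Borel space. Its
law on path space is $P_x$ when it starts at $x$, and
$P_\mu=\int P_x\,\mu(dx)$ when it starts from $\mu$. Time may be
continuous or discrete. In the discrete case all times are integers, and
$\int_a^b\phi(t)\,dt$ stands for $\sum_{t=a}^{b-1}\phi(t)$. Sets and
functions are taken to be measurable, and $\sigma$-algebras are
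completed where necessary. The symbol $\Law$ denotes a law, and
$a\wedge b$ is the smaller of $a$ and $b$.

We also fix a set $U$ of states, and denote the escape time of a path
$w$ by
\[
\tau(w)=\inf\{t\ge0:w(t)\notin U\}.
\]
In continuous time we follow~\cite{A19} in taking $U$ open and paths
c\`adl\`ag; see however Remark~\ref{rmk:regularity}. Thus $\tau(w)>s$
exactly when $w(t)\in U$ for all $t\le s$.

\section{Metastability}\label{sec:meta}

A process trapped in $U$ typically settles into a local equilibrium long
before it leaves. That equilibrium is modeled as follows;
see~\cite{CMS} for background.

\begin{definition}
Let $\rho$ be a probability measure with $\rho(U)=1$, let $X$ have law
$P_\rho$, and put $T=\tau(X)$. We call $\rho$ a \emph{quasistationary
distribution} (QSD) in $U$ if, for every $s\ge0$, we have $\PP(T>s)>0$
and
\begin{equation}\label{qsd}
\Law(X(s)\mid T>s)=\rho .
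\end{equation}
\end{definition}

From now on $\rho$ is a QSD in $U$, and $X$ and $T$ are as in this
definition. Since $X(0)\in U$, we have $T>0$ almost surely. We will not
need uniqueness of the QSD, convergence to it, or any separation of time
scales.

\section{Parallel replica dynamics}\label{sec:parrep}

ParRep simulates serially until the process has approximately reached
the QSD in some set $U$. It then calls a \emph{parallel step}, which
stands in for the rest of the visit to $U$. As in~\cite{A19}, we study
only the parallel step and suppose that the QSD is sampled exactly. The
step is \emph{consistent} if it reproduces the law of $(T,X(T))$ and the
mean of $\int_0^Tg(X(t))\,dt$ for bounded $g$.

The QSD analysis of ParRep began with Le Bris, Leli\`evre, Luskin and
Perez~\cite{LLLP}, who considered diffusions; see also the
review~\cite{Lel}. Markov chains were treated in~\cite{A15,ALS,WPA}.
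The fragment framework of~\cite{A19} was motivated by parallel
trajectory splicing~\cite{PCWKV}. The consistency proofs in this
literature rest on the explicit escape law: $T$ is exponential or
geometric, and independent of $X(T)$.

The only proof of the general theorems that we know of is the original
one, and it takes the same route. It first establishes those two facts
\cite[Propositions~10.1 and~10.2]{A19}. It identifies the law of the
accumulated time by moment generating functions, separately in
continuous and discrete time \cite[Proposition~10.3]{A19}. It then finds
the law of the returned escape point and shows that this point is
independent of the accumulated time. Time integrals require a further
calculation, which uses the result on escape times. The comparison with
a serial trajectory replaces all of these steps.

Several ingredients of our proof are borrowed. Conditioning on a
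fragment's starting point, as in~\eqref{start} below, is done
in~\cite{A19} for particular functionals. The summation in~\eqref{sum}
is the one in the textbook proof of Wald's identity, and it appears in
the proof of \cite[Theorem~5.3]{A19}. The view of the replicas as one
long trajectory, with time averages explained by linearity of
expectation, is in \cite[Section~3]{A15}, where the escape law is an
input. Consistency is phrased as agreement with the one-replica
algorithm in \cite[Section~3]{WPA}. What we add is the observation that
a single property, \eqref{adm}, is shared by the fragments and the
serial trajectory, and determines the escape law as well as the means.

\section{Trajectory fragments}\label{sec:frag}

The following is \cite[Assumption~5.1]{A19}, without the strong Markov
property.

\begin{assumption}\label{ass}
The time $T$ is finite almost surely. The numbers $t_1,t_2,\ldots>0$ are
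deterministic and have infinite sum. For each $m\ge1$, the random path
$X_m$ has law $P_{\mu_m}$ for some initial distribution $\mu_m$, and
with $T_m=\tau(X_m)$,
\begin{align}
&X_m\text{ and }(X_1,\ldots,X_{m-1})
  \text{ are independent given }X_m(0),\label{a1}\\
&\Law(X_m(0)\mid T_k>t_k\text{ for all }k<m)=\rho.\label{a2}
\end{align}
For $m=1$, these conditions say only that $\Law(X_1(0))=\rho$.
\end{assumption}

The $m$th \emph{fragment} is the restriction of $X_m$ to $[0,t_m]$. The
parallel step reads the fragments in order and stops at the first
escape. Write $s_0=0$ and $s_m=t_1+\cdots+t_m$.

\begin{algorithm}[The general parallel step of~\cite{A19}]\label{alg}
Given paths $X_1,X_2,\ldots$ and a real function $g$ on state space:
\begin{enumerate}
\item Find $L=\inf\{m\ge1:T_m\le t_m\}$, where $T_m=\tau(X_m)$.
\item Return
\[
T_{par}=s_{L-1}+T_L,\qquad X_{par}=X_L(T_L),\qquad
G_{par}=\sum_{m=1}^L\int_0^{T_m\wedge t_m}g(X_m(t))\,dt .
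\]
\end{enumerate}
\end{algorithm}

The quantity called $g_{par}$ in~\cite{A19} is $\E(G_{par})$.

\begin{theorem}\label{thm:dyn}
Under Assumption~\ref{ass}, $L$ is finite almost surely, and
$(T_{par},X_{par})$ has the same law as $(T,X(T))$.
\end{theorem}

\begin{theorem}\label{thm:avg}
Under Assumption~\ref{ass}, if $g$ is bounded or nonnegative, then
\[
\E(G_{par})=\E\left(\int_0^Tg(X(t))\,dt\right).
\]
\end{theorem}

\section{Synchronous and asynchronous computing}\label{sec:order}

In practice, fragments of a common length $\Delta t>0$ are cut from $R$
independent replicas. A \emph{schedule} $(r_k)_{k\ge1}$ names the
replica that supplies the $k$th fragment, and each replica hands over
its pieces in chronological order.

\begin{proposition}\label{prop}
Suppose $T$ is finite almost surely. Let $Y^1,\ldots,Y^R$ be independent
paths with law $P_\rho$. Let $(r_k)_{k\ge1}$ be a possibly random
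sequence in $\{1,\ldots,R\}$, independent of $(Y^1,\ldots,Y^R)$, and put
\begin{equation}\label{count}
m_k=\#\{j<k:r_j=r_k\}.
\end{equation}
Then the fragments
\begin{equation}\label{cut}
X_k(t)=Y^{r_k}(m_k\Delta t+t),\qquad 0\le t\le\Delta t,
\end{equation}
can be extended to $t>\Delta t$ so that Assumption~\ref{ass} holds with
$t_k\equiv\Delta t$. In particular, Theorems~\ref{thm:dyn}
and~\ref{thm:avg} apply to them.
\end{proposition}

This contains \cite[Propositions~6.1 and~6.2]{A19}, which we restate
next. Here $t^r_{wall}(m)$ represents the wall-clock time at which
replica $r$ reaches simulated time $m\Delta t$.

\begin{corollary}\label{cor}
With $T$ and $Y^1,\ldots,Y^R$ as in Proposition~\ref{prop}, its
conclusion holds for the fragments~\eqref{cut} under either of the
following orderings.
\begin{itemize}
\item[(a)] Synchronous: $m_k=\lfloor(k-1)/R\rfloor$ and $r_k=k-Rm_k$.
\item[(b)] Asynchronous: the family of random times $(t^r_{wall}(m))$ is
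independent of $(Y^1,\ldots,Y^R)$. Almost surely, $t^r_{wall}(m)$ is
nondecreasing in $m$, and $(r_k,m_k)_{k\ge1}$ lists all of
$\{1,\ldots,R\}\times\{0,1,\ldots\}$ in such a way that
$t^{r_k}_{wall}(m_k)$ is strictly increasing in $k$.
\end{itemize}
\end{corollary}

The independence hypothesis in~(b) cannot simply be dropped; see
\cite[Remark~10.5]{A19}. The results of~\cite{A19} on piecewise
deterministic processes are obtained there by specializing (a) and~(b),
and we do not repeat that step.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorems~\ref{thm:dyn} and~\ref{thm:avg}]
Call a sequence of random paths $(X_m)_{m\ge1}$ \emph{admissible} if,
with $L$ computed from it as in Algorithm~\ref{alg},
\begin{equation}\label{adm}
\Law(X_m\mid L\ge m)=P_\rho\qquad\text{for all }m\ge1.
\end{equation}
For such a sequence $\PP(L\ge m+1\mid L\ge m)=\PP(T>t_m)$. Hence, for
any nonnegative functions $F_1,F_2,\ldots$ on path space,
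\begin{equation}\label{sum}
\E\left(\sum_{m=1}^LF_m(X_m)\right)
=\sum_{m=1}^\infty\E\bigl(F_m(X_m)\one_{L\ge m}\bigr)
=\sum_{m=1}^\infty\E\bigl(F_m(X)\bigr)\prod_{k<m}\PP(T>t_k).
\end{equation}
So \emph{the left side of~\eqref{sum} is the same for all admissible
sequences}. We compare two of them.

The first is the sequence in Assumption~\ref{ass}. The event
$\{L\ge m\}=\{T_k>t_k\text{ for all }k<m\}$ is determined by
$X_1,\ldots,X_{m-1}$. Thus for any set $B$ of paths, \eqref{a1} and then
\eqref{a2} give
\begin{equation}\label{start}
\PP(X_m\in B\mid L\ge m)
=\E\bigl(P_{X_m(0)}(B)\mid L\ge m\bigr)=P_\rho(B),
\end{equation}
which is~\eqref{adm}.

The second is the serial sequence $\hat X_m=X(s_{m-1}+\cdot\,)$, whose
associated quantities we mark with hats. On $\{T>s_{m-1}\}$ we have
$\hat T_m=T-s_{m-1}$, so by induction
$\{\hat L\ge m\}=\{T>s_{m-1}\}$ almost surely. Therefore \eqref{start}
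holds for this sequence too, the first equality now by the Markov
property at time $s_{m-1}$ and the second by~\eqref{qsd}. Moreover
$\hat L<\infty$, because $T<\infty$ and $s_m\to\infty$. On this input
the algorithm just follows $X$ until it escapes, so almost surely
\begin{equation}\label{serial}
\hat T_{par}=T,\qquad \hat X_{par}=X(T),\qquad
\hat G_{par}=\int_0^Tg(X(t))\,dt .
\end{equation}

It remains to choose $F_m$. For a set $C$ of time--state pairs, let
$F_m(w)$ be the indicator that $\tau(w)\le t_m$ and
$(s_{m-1}+\tau(w),w(\tau(w)))\in C$. Terms with $m<L$ then vanish, and
equating the left sides of~\eqref{sum} for the two sequences gives
\[
\PP\bigl(L<\infty,\ (T_{par},X_{par})\in C\bigr)
=\PP\bigl((T,X(T))\in C\bigr).
\]
This is Theorem~\ref{thm:dyn}; finiteness of $L$ is the case where $C$
is the whole space. The choice
$F_m(w)=\int_0^{\tau(w)\wedge t_m}g(w(t))\,dt$ gives
$\E(G_{par})=\E(\hat G_{par})$, which is Theorem~\ref{thm:avg} for
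$g\ge0$.

For bounded $g$, subtract the identities for its positive and negative
parts. These are finite because $\E(T)<\infty$. Indeed, pick $s>0$ with
$\PP(T>s)<1$; admissibility of the serial sequence with $t_m\equiv s$
gives $\PP(T>ns)=\PP(T>s)^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Given the replicas and the schedule, continue each $X_k$ after time
$\Delta t$ by an independent path with law $P_{X_k(\Delta t)}$,
enlarging the probability space if necessary. We first argue
conditionally on the schedule, which does not change the law of the
replicas. Fix $k$ and let $u_r=\Delta t\cdot\#\{j<k:r_j=r\}$.
By~\eqref{count}, the first $k-1$ fragments are exactly the pieces of
the initial segments $Y^r|_{[0,u_r]}$, $1\le r\le R$, and
$X_k(0)=Y^{r_k}(u_{r_k})$.

Given these segments, $Y^{r_k}(u_{r_k}+\cdot\,)$ has law $P_{X_k(0)}$,
by the Markov property and the independence of the replicas. So does
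$X_k$, by the Markov property at time $\Delta t$. The continuations of
$X_1,\ldots,X_{k-1}$ are generated from the segments with independent
randomness, so conditioning on them as well changes nothing. Hence, for
any set $B$ of paths,
\begin{equation}\label{p1}
\PP(X_k\in B\mid X_k(0),X_1,\ldots,X_{k-1})=P_{X_k(0)}(B).
\end{equation}
Next, $\{L\ge k\}=\bigcap_r\{\tau(Y^r)>u_r\}$ almost surely. This event
has positive probability, and the factors with $r\ne r_k$ are
independent of $Y^{r_k}$. So for any set $A$ of states, \eqref{qsd}
gives
\begin{equation}\label{p2}
\PP(X_k(0)\in A,\ L\ge k)=\rho(A)\,\PP(L\ge k).
\end{equation}

Since the kernel $P_x$ and the measure $\rho$ do not depend on the
schedule, \eqref{p1} and~\eqref{p2} also hold without conditioning on
it, by the tower property. Now \eqref{p1} says that $X_k$ has law
$P_{\mu_k}$ with $\mu_k=\Law(X_k(0))$ and satisfies~\eqref{a1}, while
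\eqref{p2} is~\eqref{a2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In~(a) the schedule cycles deterministically through $1,\ldots,R$, and
$m_k$ is the number of cycles completed before step $k$, so
\eqref{count} holds. In~(b) the schedule is a function of the wall-clock
times, hence independent of the replicas. Every pair $(r,m)$ is listed
exactly once. For $m<n$ the pair $(r,m)$ precedes $(r,n)$, since
otherwise $t^r_{wall}(n)<t^r_{wall}(m)$. This is~\eqref{count} again.
\end{proof}

\subsection{Supplementary remarks}

\begin{remark}\label{rmk:regularity}
It is noted in \cite[Section~5]{A19} that Theorems~\ref{thm:dyn}
and~\ref{thm:avg} do not really depend on $U$ being open or on the paths
being c\`adl\`ag. The same is true of our proof. These hypotheses serve
only to make the path functionals measurable and to let us apply the
Markov property at time $s$ on the event $\{T>s\}$, both of which the
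proof in~\cite{A19} also uses. In particular, $T>0$ almost surely is
then automatic, since the Markov property and~\eqref{qsd} at $s=0$ give
$\Law(X\mid T>0)=P_\rho$.
\end{remark}

\begin{remark}
Identity~\eqref{sum} determines the whole law of $(T_{par},X_{par})$
because every function of this pair is a sum of terms that each involve
one fragment. This fails for nonlinear functions of $G_{par}$, and
Theorem~\ref{thm:avg} cannot be improved to an equality in law. To see
this, take the simple random walk on $\mathbb Z$ with $U=\{0,1\}$ and
$\rho$ uniform on $U$, as in \cite[Remark~10.5]{A19}. Let $t_m\equiv1$,
let the $X_m$ be independent with law $P_\rho$, and let
$g=\one_{\{0\}}-\one_{\{1\}}$. The walk alternates between $0$ and $1$
while in $U$, so $|\sum_{t=0}^{T-1}g(X(t))|\le1$. But with probability
$1/16$ the first two fragments are the steps $0\to1$ and $0\to-1$, and
then $G_{par}=2$.
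\end{remark}

\end{document}
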